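# Iteration Complexity of Feasible Descent Methods under Arbitrary Update Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Lin (2014) proved that feasible descent methods converge linearly from the first iteration on a class of non-strongly convex problems that includes the SVM dual. Their theorem reaches coordinate methods only when the time between two updates of a variable is bounded, and its rate depends on the linear term and on the starting point. We prove global linear convergence for every order of block updates. The objective gap contracts each time all blocks have been visited, however long this takes. Apart from an explicitly bounded number of such epochs, the factor is independent of the linear term, the right-hand side of the constraints, and the starting point. Our bound is exponential in the number of blocks, and we show that this is unavoidable even for the Gauss-Seidel method with condition number 49. For coupled constraints, we obtain linear convergence of sequential minimal optimization in every order that keeps visiting all pairs, with no nondegeneracy assumption.

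**Keywords:** feasible descent methods, coordinate descent, free steering, error bound, iteration complexity

## 1. Introduction

This paper studies the problem

$$\min_{x\in\mathcal X} f(x),\qquad f(x)=g(Ex)+b^\top x,\qquad \mathcal X=\{x\in\mathbb R^l\mid Ax\le d\},\tag{1}$$

with $g$ smooth and strongly convex. A standard instance is the dual of L1-loss SVM for labels $y_i=\pm1$ and instances $z_i$,

$$\min_{\alpha}\ \tfrac12\|E\alpha\|^2-\mathbf 1^\top\alpha\quad\text{subject to}\quad 0\le\alpha_i\le C,\qquad E=[y_1z_1,\dots,y_lz_l].\tag{2}$$

A bias term adds the constraint $y^\top\alpha=0$.

Building on Luo and Tseng (1992, 1993), Wang and Lin (2014, Theorem 2.8) showed that every feasible descent method for (1) reduces the objective gap by a fixed factor per iteration. Two restrictions remain in their result. First, an iteration must work on all variables. One can merge $T$ partial updates into one iteration, but the sufficient decrease constant is then divided by $T$. The guarantee therefore vanishes when some variables are updated much more often than others. Second, the factor depends on the initial gap and on a Hoffman constant of a matrix that has $b^\top$ as a row. This constant can be arbitrarily large for fixed $A$ and $E$.

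We remove the first restriction and confine the second to an additive term. Call a stretch of iterations that visits every block an *epoch*. For any order of updates, we show that the gap falls below $\epsilon$ after

$$O\big(M/\delta^2+\log(M/\epsilon)\big)$$

epochs, where $M$ is the initial gap and $\delta>0$ is determined by $A$, $E$ and $b$. The hidden constant does not depend on the epoch lengths, $b$, $d$ or the starting point. We also prove that the iterates have finite length, give a lower bound for the dependence on the number of blocks, and treat coupled constraints.

Later work has improved the theorem of Wang and Lin in other respects. Drusvyatskiy and Lewis (2018) and Necoara et al. (2019) derived linear rates from quadratic growth, and Ma et al. (2016) treated randomized feasible descent in expectation. Chaudhry et al. (2026) restricted the Hoffman constant to a subset of the domain. Gladin and Ibodova (2026) sharpened the factor for cyclic coordinate descent on box-constrained quadratics. They also showed that no factor depending only on the normalized Hessian holds in every sweep, so an exceptional term like ours is needed. Two-phase bounds under nondegeneracy appear in Nutini et al. (2022). For linear programs, Cole et al. (2024) removed the cost vector from the condition number by designing a new algorithm, whereas we leave the algorithm unchanged. With a coupling equality, linear rates are known for greedy selection (Tseng and Yun, 2009), random pairs (She and Schmidt, 2017), and a safeguarded almost cyclic rule (arXiv:2612.43460).

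Updating in an unrestricted order is classically called free steering; see Kiwiel (1997) for convergence results. The closest quantitative results that we know concern linear iterations. They include distributed averaging (Nedić et al., 2009) and products of projections onto subspaces, for which Kirchheim et al. (2011) bounded the displacement and Güntürk and Thao (2019) proved finite length. Our inductions on the number of blocks or directions in use, and on the rank, follow ideas from that literature (see also Bauschke, 1995; Meshulam, 1996). To our knowledge, no rate independent of the epoch lengths was known for (1), or even for (2).

Section 2 states the results. Section 3 gives examples, including the lower bound. Section 4 proves an error bound, and Sections 5 and 6 prove the two convergence theorems. Section 7 concludes, and Appendix A collects elementary inequalities.

## 2. Main Results

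Throughout, $f$ is convex on $\mathbb R^l$ with a $\rho$ Lipschitz continuous gradient. The feasible set is a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$ of non-empty closed convex sets, and $x_i$ is the $i$th block of $x$. Since $m=1$ is allowed, the product form is no restriction. We use either of the two settings of Wang and Lin.

**Assumption 2.1** *The function $f$ is $\sigma$ strongly convex.*

**Assumption 2.2** *The problem has the form (1), $g$ is differentiable and $\sigma_g$ strongly convex, $E\ne0$, and an optimal solution exists.*

Let $f^*$ be the optimal value, $\bar x$ the optimal solution nearest to $x$, and $M=f(x^0)-f^*$, which we take to be positive. We write $[\cdot]^+_{\mathcal Y}$ for the projection onto $\mathcal Y$ and $N_{\mathcal Y}$ for its normal cone.

**Definition 2.3 (Feasible Descent Step)** *Fix $\underline\omega>0$, $\beta\ge0$ and $\gamma>0$. Let $\mathcal Y\subseteq\mathcal X$ be closed and convex with $x^r\in\mathcal Y$. A feasible descent step on $\mathcal Y$ satisfies*

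$$x^{r+1}=[x^r-\omega_r\nabla f(x^r)+e^r]^+_{\mathcal Y},\qquad \omega_r\ge\underline\omega,\qquad\|e^r\|\le\beta\|x^{r+1}-x^r\|,\tag{3}$$

$$D_r\equiv f(x^r)-f(x^{r+1})\ge\gamma\|x^{r+1}-x^r\|^2.\tag{4}$$

We abbreviate

$$L=\rho+\frac{1+\beta}{\underline\omega},\qquad\Gamma=\frac{L^2}{\gamma},\qquad c=1+\frac{\rho}{2\gamma}.$$

For a set $S$ of blocks, the *slice* through $x$ is $\mathcal X_S(x)=\{z\in\mathcal X\mid z_i=x_i,\ \forall i\notin S\}$.

**Definition 2.4 (Block Feasible Descent Methods)** *Iteration $r$ chooses any non-empty $B_r\subseteq\{1,\dots,m\}$ and takes a feasible descent step on $\mathcal X_{B_r}(x^r)$. Indices $0=r_0<r_1<\cdots$ divide the run into epochs if, for each $k$, the sets $B_r$ with $r_k\le r<r_{k+1}$ cover all blocks.*

The methods of Wang and Lin are the case $m=1$, in which every iteration is an epoch.

**Definition 2.5 (Problem Constants)** *Under Assumption 2.1, let $\kappa=1/\sigma$ and $\delta=\infty$. Under Assumption 2.2, consider the finitely many subspaces*

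$$V=\{v\mid A_jv=0\ \ \forall j\in I,\quad v_i=0\ \ \forall i\notin S\},\qquad V_0=V\cap\ker E,\tag{5}$$

*where $A_j$ is the $j$th row of $A$, $I$ is any set of rows, and $S$ is any set of blocks. Let $\chi$ be the least number such that*

$$\|v\|\le\chi\|Ev\|\quad\text{for every such }V\text{ and every }v\in V\cap V_0^\perp,$$

*and let $\kappa=\chi^2/\sigma_g$. Let $\delta$ be the least non-zero length of the projection of $b$ onto one of the $V_0$, with $\delta=\infty$ if all these projections vanish.*

Note that $\kappa$ does not involve $b$, and neither constant involves $d$ or $x^0$.

**Theorem 2.6 (Linear Convergence in Any Order)** *Consider a block feasible descent method under Assumption 2.1 or 2.2, and let*

$$\Lambda=\Gamma\,(3+8\rho\kappa+8\rho/\Gamma)^{m-1}.\tag{6}$$

*If Assumption 2.2 holds, the blocks are single coordinates, and every $|B_r|=1$, one may instead take*

$$\Lambda=2\Gamma+4c\rho l\,(24+24n\rho\kappa)^{n+1},\qquad n=\operatorname{rank}E.\tag{7}$$

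*(a) With $q=\kappa\Lambda/(2+\kappa\Lambda)$, every epoch satisfies*

$$f(x^{r_{k+1}})-f^*\le\max\Big\{q\,\big(f(x^{r_k})-f^*\big),\ \ f(x^{r_k})-f^*-\frac{\delta^2}{\Lambda}\Big\}.$$

*Hence the convergence is Q-linear from the first epoch, with factor $\max\{q,\,1-\delta^2/(\Lambda M)\}$. For $0<\epsilon<M$, we have $f(x^{r_k})-f^*\le\epsilon$ as soon as*

$$k\ge\frac{\Lambda M}{\delta^2}+\Big(1+\frac{\kappa\Lambda}{2}\Big)\log\frac M\epsilon.\tag{8}$$

*(b) The iterates converge, even if some blocks are eventually ignored. With $f^\infty=\lim_r f(x^r)$, there is a $K$ depending only on $m$, $\gamma$ and $\kappa\Lambda$ such that*

$$\sum_{s\ge r}\|x^{s+1}-x^s\|\le K\sqrt{f(x^r)-f^\infty}\qquad\text{whenever }\Lambda\big(f(x^r)-f^\infty\big)<\delta^2.$$

*If there are infinitely many epochs, the limit is optimal.*

The exponential growth of (6) and (7) cannot be avoided.

**Theorem 2.7 (Lower Bound)** *For every $N\ge2$ there is an unconstrained quadratic in $2N$ variables, with Hessian eigenvalues in $[1,49]$, and an order of exact coordinate minimizations that leaves more than half of the initial gap after $\lfloor2^{-14}(9/8)^{N-1}\rfloor$ epochs.*

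When the constraints couple all variables, partial updates move along prescribed lines instead of blocks.

**Definition 2.8 (Line Descent Methods)** *Fix unit vectors $u_1,\dots,u_m$. A line descent method generates feasible points $x^{r+1}=x^r+s_ru_{i_r}$ satisfying (4). A step is full if it also satisfies (3) with $\mathcal Y=\mathcal X\cap(x^r+\mathbb Ru_{i_r})$. An epoch must contain a full step along each $u_i$.*

*The directions are conformal if there is a $\nu$ such that, for all $x,x'\in\mathcal X$, one can write*

$$x'-x=\sum_it_iu_i\quad\text{with}\quad|t_i|\le\nu\|x'-x\|,\quad x+t_iu_i\in\mathcal X,\quad x'-t_iu_i\in\mathcal X,\quad\forall i.$$

Such decompositions come from the elementary vectors of Rockafellar (1969), and Tseng and Yun (2009) used them to select working sets.

**Theorem 2.9 (Coupled Constraints)** *Under Assumption 2.2, the iterates of every line descent method have finite length. If the directions are conformal and there are infinitely many epochs, then the limit is optimal and*

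$$f(x^{r_k})-f^*+\sum_{r\ge r_k}\|x^{r+1}-x^r\|\le\hat K\hat q^{\,k}\,\|x^0-\bar x^0\|,\qquad\forall k\ge0.$$

*The constants $\hat K$ and $\hat q<1$ depend only on the problem, the directions, $M$, $\underline\omega$, $\beta$ and $\gamma$.*

## 3. Examples: Coordinate Descent Methods in Any Order

### 3.1 Dual SVM without a Bias Term

Consider (2) with $\|z_i\|=1$ and $\alpha^0=0$. Exact minimization over one variable is a feasible descent step with $\underline\omega=1$, $\beta=0$ and $\gamma=1/2$. Also $\rho\le l$ and $\kappa=\chi^2$, and weak duality gives $M\le Cl$. For fixed data, Theorem 2.6 therefore gives

$$O\big(C+\log(1/\epsilon)\big)$$

epochs under any selection rule. This includes the shrinking technique of Hsieh et al. (2008) and every sample path of a randomized rule. By (7), the constant is polynomial in $l$, $\chi$ and $1/\delta$ when the number of features is fixed.

The term linear in $C$ is necessary. After $k$ iterations that satisfy (4), Cauchy's inequality gives

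$$\gamma\|\alpha^k\|^2/k\le-f(\alpha^k)\le\sqrt l\,\|\alpha^k\|,$$

so $-f(\alpha^k)\le kl/\gamma$. If no hyperplane through the origin strictly separates the data, every primal point has hinge loss at least one, and $-f^*\ge C$. Thus at least $\gamma(C-\epsilon)/l$ iterations are needed, which is $\Omega(C)$ epochs in the cyclic order.

### 3.2 Dual SVM with a Bias Term

Sequential minimal optimization (SMO; Platt, 1998) minimizes exactly along the directions $u_{ij}=(y_i\mathbf e_i-y_j\mathbf e_j)/\sqrt2$, where $\mathbf e_i$ is the $i$th coordinate vector. If the instances are distinct, these are full steps with $\underline\omega=1/\rho$, $\beta=0$ and $\gamma=\min_{i\ne j}\|z_i-z_j\|^2/4$.

The directions are conformal with $\nu=1$. Indeed, for feasible $\alpha\ne\alpha'$, the numbers $\zeta_i=y_i(\alpha'_i-\alpha_i)$ sum to zero. With $\zeta^\pm$ their positive and negative parts,

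$$\alpha'-\alpha=\sum_{i,j}\frac{\zeta_i^+\zeta_j^-}{\sum_k\zeta_k^+}\,(y_i\mathbf e_i-y_j\mathbf e_j),$$

and each term lies coordinatewise between $0$ and $\alpha'-\alpha$.

**Corollary 3.1** *For distinct instances, SMO has convergent iterates under every selection rule. If each pair is selected infinitely often, the iterates converge to an optimal solution, linearly in the number of epochs and uniformly over all orders.*

With coupled constraints the gap need not contract by a uniform factor in each epoch, which explains the form of Theorem 2.9. Minimize $x_1+x_2+\frac12x_2^2+\frac12(x_3-1)^2$ on the unit simplex, starting from $(0,\epsilon,1-\epsilon)$. The pairs $(1,3),(1,2),(2,3)$, taken in this order, reduce a gap larger than $\epsilon$ by only $\epsilon^2/2$.

### 3.3 A Slow Order for the Gauss-Seidel Method

We now prove Theorem 2.7. We build an exponentially long folded path, in the spirit of Klee and Minty (1972), on which the moving variables have almost zero partial derivatives. The method then follows this path at almost no cost. Kopecká and Müller (2014) exploited a similar nearly lossless motion of projections, with a different construction.

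**Proof of Theorem 2.7** The variables are $v_j,w_j$ for $j=1,\dots,N$. Put $t_j=v_j+w_j$, $h_j=v_j-w_j$, $a_j=(2/3)^{j-1}$, and

$$f=\frac{25}2\sum_{j=1}^N(v_j^2+w_j^2)-12\sum_{j=1}^{N-1}h_jt_{j+1}-\frac92t_1^2-7\sum_{j=1}^Na_jw_j.$$

In the orthonormal coordinates $t_j/\sqrt2$, $h_j/\sqrt2$, the Hessian $Q$ splits into the scalars $7$ and $25$ and blocks $\left(\begin{smallmatrix}25&-24\\-24&25\end{smallmatrix}\right)$. Its eigenvalues thus lie in $[1,49]$.

Define a path with parameter $t_1\in[0,2]$, starting at the origin, by

$$v_j=\min(t_j,a_j),\qquad w_j=t_j-v_j,\qquad t_{j+1}=\tfrac43h_j.$$

By induction, $t_j$ maps each of the $2^{j-1}$ equal subintervals of $[0,2]$ affinely onto $[0,2a_j]$. So the path consists of $2^N$ segments. On each segment exactly one variable of each pair moves: either $v_j$ moves while $w_j=0$, or $w_j$ moves while $v_j=a_j$. Every variable moves on some segment.

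On the path, for $j<N$,

$$\frac{\partial f}{\partial v_j}=25v_j-16h_j-9t_j=7w_j,\qquad\frac{\partial f}{\partial w_j}=25w_j+16h_j-9t_j-7a_j=7(v_j-a_j).$$

For $j=N$, the derivatives differ from these values by $\pm16h_N$. Hence, if $S$ is the set of variables moving on a segment, then $\|\nabla_Sf\|\le16a_N$ on that segment.

Start at $x^0=0$ and let a reference point run back and forth along the path. When it crosses a segment from $u$ to $u'$, replace the current $x$ by the minimizer $x'$ of $f$ on $x+\mathbb R^S$. Let $\hat u$ minimize $f$ on $u+\mathbb R^S=u'+\mathbb R^S$. In the inner product defined by $Q$, the vector $x'-\hat u$ is the projection of $x-u$ onto the orthogonal complement of $\mathbb R^S$, while $\hat u-u'\in\mathbb R^S$. Therefore

$$\|x'-u'\|_Q^2\le\|x-u\|_Q^2+\nabla_Sf(u')^\top Q_{SS}^{-1}\nabla_Sf(u')\le\|x-u\|_Q^2+256a_N^2.$$

After $k\le2^{-14}(9/8)^{N-1}$ round trips, the reference point is back at the origin and

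$$\|x\|_Q^2\le k\,2^{N+1}\cdot256\,(4/9)^{N-1}\le1/16.$$

The minimizer $x^*$ satisfies $\|x^*\|_Q^2\ge\|\nabla f(0)\|^2/49\ge1$. Since $f(x)-f^*=\frac12\|x-x^*\|_Q^2$, at least $9/16$ of the gap remains.

Finally, replace each minimization over $S$ by $T\ge1$ Gauss-Seidel sweeps over $S$. These affine maps converge to the exact minimization as $T\to\infty$, so for large $T$ more than half of the gap remains. Each round trip is an epoch. ■

These steps have $\underline\omega=1/25$, $\beta=0$ and $\gamma=8$ for every $N$. Together with (6), the example shows that at condition number 49, the worst-case number of epochs needed to halve the gap in $m$ variables is $2^{\Theta(m)}$.

### 3.4 Comparison of the Convergence Rates

Theorem 2.6 also improves the rate in the original case $m=1$, where $\Lambda=\Gamma$. We verify this for bounded boxes, $A=\binom{I}{-I}$, which cover the SVM and SVR duals. Wang and Lin obtain the factor $\phi/(\phi+\gamma)$, with $\underline\omega\le1$ and

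$$\phi\ge L\,\frac{1+\beta}{\underline\omega}\,(1+\rho)\,\theta^2\Big(\frac1{\sigma_g}+4M\Big)\ge L^2\theta^2\Big(\frac1{\sigma_g}+4M\Big).$$

Here $\theta$ is the Hoffman constant in their Lemma 4.3. It is valid for all right-hand sides, with or without the row $b^\top$.

Each $V$ in (5) is now a coordinate subspace. Apply Hoffman's bound at the origin, using a box that fixes the other coordinates at zero and is wide in those of $V$. A vector $v\in V\cap V_0^\perp$ is the shortest one in $V$ with image $Ev$, so $\chi\le\theta$. The projection $v$ of $b$ onto $V_0$ is the shortest vector in $V_0$ whose inner product with $b$ is $\|v\|^2$. Thus $\|v\|\le\theta\|v\|^2$, and $1/\delta\le\theta$. It follows that

$$\phi/\gamma\ge\Gamma\,(\kappa+4M/\delta^2).$$

Both factors in Theorem 2.6(a) are therefore smaller than $\phi/(\phi+\gamma)$. Moreover, $M/\delta^2$ multiplies $\log(M/\epsilon)$ in the earlier iteration bound, but is only added to it in (8). For general polyhedra we make no claim that $\chi\le\theta$.

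## 4. Proof of an Error Bound on Slices

The slices that a method visits are not known in advance, so we need one error bound for all of them. Let $\nabla^\circ_if(x)$ be the least-norm element of $\nabla_if(x)+N_{\mathcal X_i}(x_i)$. Let $\nabla_S^\circ f(x)$ have these blocks for $i\in S$ and zeros elsewhere. It is the least-norm element of $\nabla f(x)+N_{\mathcal X_S(x)}(x)$.

**Theorem 4.1 (Error Bound)** *Under Assumption 2.1 or 2.2, let $x\in\mathcal X$ satisfy $\|\nabla_S^\circ f(x)\|<\delta$. Then $f$ has a minimizer $z^*$ on $\mathcal X_S(x)$ with*

$$\|x-z^*\|\le\kappa\|\nabla_S^\circ f(x)\|,\qquad f(x)-f(z^*)\le\frac\kappa2\|\nabla_S^\circ f(x)\|^2.$$

**Proof** Under Assumption 2.1 these are the standard subgradient inequalities for a strongly convex function. Suppose Assumption 2.2 holds, and let $F$ be $f$ plus the indicator function of the slice. By Brézis (1973, Theorem 3.1), there is a Lipschitz curve $z(s)$, $s\ge0$, in the slice with $z(0)=x$ and the following properties. Its right derivative at every $s$ is $-p(s)$, where $p(s)$ is the least-norm element of $\partial F(z(s))$, and $\|p(s)\|$ is nonincreasing.

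Fix $s$ and write $p=p(s)$, $z=z(s)$. By Moreau's decomposition, $-p$ is the projection of $-\nabla f(z)$ onto the tangent cone of the slice at $z$. Let $I$ consist of the rows that are active at $z$ and satisfy $A_jp=0$, and define $V$ by (5). Then $p\in V$. For $v\in V$ and small $|t|$, the vector $-p+tv$ stays in the tangent cone, so $p$ is the projection of $\nabla f(z)$ onto $V$.

Since $\nabla f(z)-b$ is orthogonal to $\ker E$, the vectors $p$ and $b$ have the same projection onto $V_0$. Its length is at most $\|p\|<\delta$, so it is zero. Thus $p\in V\cap V_0^\perp$, and

$$\sigma_g\|Ep(s)\|^2\ge\|p(s)\|^2/\kappa,\qquad\forall s\ge0.\tag{9}$$

For $h>0$ and almost every $s$, strong convexity of $g$ and monotonicity of the normal cone give

$$\frac{d}{ds}\|z(s+h)-z(s)\|^2\le-2\sigma_g\|E(z(s+h)-z(s))\|^2.$$

Integrate over $[s,s']$, divide by $h^2$, and let $h\downarrow0$. Dominated convergence and (9) yield

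$$\|p(s)\|^2\ge\|p(s')\|^2+\frac2\kappa\int_s^{s'}\|p\|^2\ge\Big(1+\frac{2(s'-s)}\kappa\Big)\|p(s')\|^2.$$

Applying this on finer and finer partitions gives $\|p(s)\|\le e^{-s/\kappa}\|p(0)\|$. The curve therefore has length at most $\kappa\|p(0)\|$. Its limit $z^*$ satisfies $0\in\partial F(z^*)$, because the graph of $\partial F$ is closed. Finally, $\nabla f(z)^\top p=\|p\|^2$, so

$$f(x)-f(z^*)=\int_0^\infty\|p\|^2\le\frac\kappa2\|p(0)\|^2.\qquad■$$

## 5. Proof of Theorem 2.6

A *window* is a finite range of iterations $a\le r<a'$. Its *length* is $\sum_{a\le r<a'}\|x^{r+1}-x^r\|$, and its *decrease* is $D=f(x^a)-f(x^{a'})$. The main step bounds the residual at the end of a window without counting its iterations.

**Lemma 5.1** *Let $S$ be the set of blocks visited in a window. If $\Lambda D<\delta^2$, then $\|\nabla_S^\circ f(x^{a'})\|^2\le\Lambda D$.*

**Proof** Write $x=x^{a'}$. For $i\in S$, let $x^{\tau_i}$ be the iterate just after the last visit to block $i$ in the window. That block does not change afterwards, so neither does its normal cone. By Lemma A.1 and (4),

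$$\|\nabla_i^\circ f(x)\|^2\le2\Gamma D_{\tau_i-1}+2\|\nabla f(x)-\nabla f(x^{\tau_i})\|^2.\tag{10}$$

*The constant (6).* Relabel the blocks of $S$ so that $\tau_1\ge\tau_2\ge\cdots$. Put $R_j=\sum_{i\le j}\|\nabla_i^\circ f(x)\|^2$ and $\lambda=3+8\rho\kappa+8\rho/\Gamma$. We show by induction that $R_j\le\Gamma\lambda^{j-1}D$. For $j=1$ this follows from Lemma A.1 and (4), because $\tau_1=a'$.

Let $j\ge2$. Then $R_{j-1}<\delta^2$, so Theorem 4.1 gives a minimizer $z^*$ on $\mathcal X_{\{1,\dots,j-1\}}(x)$ with $G\equiv f(x)-f(z^*)\le\kappa R_{j-1}/2$. The point $x^{\tau_j}$ lies in the same slice, and $f(x^{\tau_j})-f(z^*)\le G+D$. Comparing both gradients with $\nabla f(z^*)$ through Lemma A.2, we get

$$\|\nabla f(x)-\nabla f(x^{\tau_j})\|^2\le4\rho G+4\rho(G+D)\le4\rho\kappa R_{j-1}+4\rho D.$$

With (10),

$$R_j\le(1+8\rho\kappa)R_{j-1}+(2\Gamma+8\rho)D\le\Gamma\lambda^{j-1}D.$$

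*The constant (7).* If $D=0$, nothing moves and (10) suffices. Otherwise, put $\xi=\nabla f(x^a)$ and

$$\eta_k^2=2c\rho D\,(24+24n\rho\kappa)^k,\qquad S_k=\{i\mid|\xi_i|\le\eta_k\},\qquad k=0,\dots,n+1.$$

These sets increase, so for some $k\le n$ the columns of $E$ indexed by $S_k$ and by $S_{k+1}$ have the same span. We claim that

$$\|\nabla f(x^r)-\xi\|\le\eta_{k+1}/2,\qquad a\le r\le a'.\tag{11}$$

Assume (11) for the iterates before $x^r$. Split $x^r-x^a=\Delta_1+\Delta_2$, with $\Delta_1$ supported on $S_{k+1}$ and $\Delta_2$ on its complement. Every step so far in a coordinate $i\notin S_{k+1}$ began with $|\nabla_if|\ge|\xi_i|/2$. Lemma A.3 then gives $\sum_i|\xi_i||(\Delta_2)_i|\le2cD$. In particular $\|\Delta_2\|\le2cD/\eta_0$, so

$$|\xi^\top\Delta_2|\le2cD,\qquad\sigma_g\|E\Delta_2\|^2\le\rho\|\Delta_2\|^2\le2cD.$$

Next, write $E\Delta_1=Ev$, where $v$ is supported on at most $n$ indices of $S_k$ with independent columns. Then $\|v\|\le\chi\|E\Delta_1\|$. For $V=\mathbb R^{S_{k+1}}$, the vectors $\xi$ and $b$ have the same projection onto $V_0$. Its length is at most $\sqrt l\,\eta_{n+1}\le\sqrt{\Lambda D}<\delta$, so it vanishes. Since $\Delta_1-v\in V_0$,

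$$|\xi^\top\Delta_1|=|\xi^\top v|\le\sqrt n\,\eta_k\,\chi\,\big(\|E(x^r-x^a)\|+\|E\Delta_2\|\big).$$

Let $H=f(x^r)-f(x^a)-\xi^\top(x^r-x^a)$. Strong convexity gives $\sigma_g\|E(x^r-x^a)\|^2\le2H$. Because $f(x^r)\le f(x^a)$,

$$H\le2cD+\sqrt{n\kappa}\,\eta_k\big(\sqrt{2H}+\sqrt{2cD}\big)\le\tfrac12H+3cD+\tfrac32n\kappa\eta_k^2.$$

By Lemma A.2,

$$\|\nabla f(x^r)-\xi\|^2\le2\rho H\le6\eta_0^2+6n\rho\kappa\eta_k^2\le\eta_{k+1}^2/4,$$

which proves (11). Any two gradients in the window thus differ by at most $\eta_{n+1}$. The $\tau_i$ are distinct, so summing (10) gives $\|\nabla_S^\circ f(x)\|^2\le2\Gamma D+2l\eta_{n+1}^2=\Lambda D$. ■

**Proof of Theorem 2.6** Put $\Phi=\kappa\Lambda/2$, so that $q=\Phi/(1+\Phi)$.

(a) Let $D$ be the decrease of an epoch. Either $D\ge\delta^2/\Lambda$, or Lemma 5.1 and Theorem 4.1 give

$$f(x^{r_{k+1}})-f^*\le\Phi\big(f(x^{r_k})-f(x^{r_{k+1}})\big),$$

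which is contraction by $q$. The first case occurs at most $\Lambda M/\delta^2$ times, and (8) follows.

(b) We show that a window with $\Lambda D<\delta^2$ that visits at most $j$ blocks has length at most $K_j\sqrt D$. Take $K_0=0$.

Suppose the window visits the set $S$, with $|S|=j$. Cut it from the left into pieces, ending each piece as soon as it has visited all of $S$. The first piece is complete, and only the last may be incomplete. Without its final step, each piece visits fewer than $j$ blocks. Hence the $i$th piece, with decrease $D^{(i)}$, has length at most $(K_{j-1}+\gamma^{-1/2})\sqrt{D^{(i)}}$.

All pieces lie in one slice. By Lemma 5.1 and Theorem 4.1, the gap on that slice is at most $\Phi D$ after the first piece, and it contracts by $q$ in every later complete piece. So $D^{(i)}\le q^{i-2}\Phi D$ for $i\ge2$, and we may take

$$K_j=(K_{j-1}+\gamma^{-1/2})\Big(1+\frac{\sqrt\Phi}{1-\sqrt q}\Big).$$

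Letting the end of the window tend to infinity gives the stated bound with $K=K_m$. Its condition holds for large $r$, so the iterates converge. With infinitely many epochs, (a) shows that the limit is optimal. ■

## 6. Proof of Theorem 2.9

The preceding argument fails for coupled constraints, because a step along one direction can unblock another. Instead, we first bound the length of the iterates without using the constraints at all. We then show that each epoch uses up a fixed fraction of the remaining length. Constants $C_1,C_2,\dots$ depend only on the quantities listed in the theorem.

Write $\partial_if=u_i^\top\nabla f$. For a non-empty set $S$ of directions, let $U_S$ be their span and $\mu_S(x)=\max_{i\in S}|\partial_if(x)|$. Call $S$ *flat* if $b$ is orthogonal to $U_S\cap\ker E$.

In the next two lemmas we discard steps with $s_r=0$. Then $\partial_{i_r}f(x^r)\ne0$ by Lemma A.3. For a window of length $\ell$, define the following sums over its iterations:

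$$D_S=\sum_{i_r\in S}D_r,\qquad\ell^{\rm out}_S=\sum_{i_r\notin S}|s_r|,\qquad\Sigma_S=\sum_{i_r\in S}\frac{D_r}{\mu_S(x^r)}.$$

**Lemma 6.1** *For every non-empty $S$ and every window $a\le r<a'$,*

$$\Sigma_S\le C_1\big(\sqrt{D_S}+D_S+\ell_S^{\rm out}\big).$$

*If $S$ is flat, then also $\sqrt{D_S}\le C_1\big(\mu_S(x^a)+\ell_S^{\rm out}\big)$.*

**Proof** If $S$ is not flat, some $v\in U_S\cap\ker E$ has $v^\top\nabla f(x)=b^\top v\ne0$ for all $x$. Then $\mu_S$ is bounded below by a positive constant, and $\Sigma_S\le C_1D_S$.

Let $S$ be flat. On $x+U_S$, the function $f$ is constant along $U_S\cap\ker E$. It is strongly convex along the orthogonal complement of that subspace in $U_S$, with a modulus independent of $x$. So $f$ has a minimizer $\hat x$ on $x+U_S$, and

$$h(x)\equiv\sqrt{f(x)-f(\hat x)}\le C_2\,\mu_S(x).$$

Since $\nabla f(\hat x)\perp U_S$, convexity shows that the minimum of $f$ on $x+w+U_S$ is at least $f(\hat x)+\nabla f(\hat x)^\top w$. With Lemma A.2,

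$$h(x+w)^2\le h(x)^2+(\nabla f(x)-\nabla f(\hat x))^\top w+\tfrac\rho2\|w\|^2\le\big(h(x)+\sqrt{\rho/2}\,\|w\|\big)^2.$$

Thus $h$ is $\sqrt{\rho/2}$ Lipschitz continuous.

Put $h_r=h(x^r)$ and $W=\sqrt{\rho/2}\,\ell_S^{\rm out}$. A step in $S$ has $D_r=h_r^2-h_{r+1}^2$. Hence the quantity

$$\Big(h_r^2+\sum_{a\le s<r,\ i_s\in S}D_s\Big)^{1/2}$$

is unchanged by steps in $S$, and the other steps change it by at most $W$ in total. That is,

$$\Big|\sqrt{h_{a'}^2+D_S}-h_a\Big|\le W.$$

This gives the second claim, and also $h_a-h_{a'}\le\sqrt{D_S}+W$. A step in $S$ satisfies $D_r\le2h_r(h_r-h_{r+1})$, so

$$\Sigma_S\le2C_2\sum_{i_r\in S}(h_r-h_{r+1})\le2C_2(h_a-h_{a'}+W)\le2C_2\big(\sqrt{D_S}+2W\big).\qquad■$$

**Lemma 6.2 (Length Bound)** *For every $S$ and every window, $\ell\le C_3\big(\sqrt{D_S}+D_S+\ell_S^{\rm out}\big)$.*

**Proof** We use induction on $|S|$. For $S=\emptyset$ we have $\ell=\ell_S^{\rm out}$. Suppose the bound holds with a constant $K\ge1$ for all proper subsets of $S$.

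Cut the window into phases. A phase that starts at a point where $\mu_S=\mu$ contains at least one step, and ends as soon as its length reaches $\mu/(2\rho)$ or the window ends. If $\mu=0$, the phase is a single step outside $S$, so its length is counted in $\ell_S^{\rm out}$.

Let $\mu>0$, and let $i\in S$ attain the maximum at the start of the phase. Every step of the phase begins at a point with $|\partial_if|\ge\mu/2$ and $\mu_S\le3\mu/2$. With all sums taken over the phase, it follows that $D_S\le\frac32\mu\Sigma_S$. By Lemma A.3, the steps along $u_i$ have total length at most $2cD_S/\mu\le3c\Sigma_S$. The induction hypothesis for $S\setminus\{i\}$ gives

$$\ell\le K\big(\sqrt{D_S}+D_S+3c\Sigma_S+\ell_S^{\rm out}\big).\tag{12}$$

If the phase is not the last one, then $\mu\le2\rho\ell$. In that case

$$K\sqrt{D_S}\le K\sqrt{3\rho\ell\Sigma_S}\le\tfrac12\ell+\tfrac32\rho K^2\Sigma_S,$$

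which removes the square root from (12). The remaining terms are additive over phases. For the whole window we obtain

$$\ell\le K\sqrt{D_S}+2K\big(D_S+\ell_S^{\rm out}\big)+(6cK+3\rho K^2)\Sigma_S.$$

Lemma 6.1 completes the induction. ■

**Proof of Theorem 2.9** Let $G_r=f(x^r)-f^*$ and $P_r=\sum_{j\ge r}|s_j|$. Lemma 6.2, with $S$ containing all directions, gives

$$P_r\le C_3\big(\sqrt{G_r}+G_r\big).\tag{13}$$

So the length is finite.

*The remaining length is bounded by the distance to the solutions.* By Lemma A.2, the gradient takes a single value $\nabla f^*$ on the solution set, and $\|\nabla f(x^r)-\nabla f^*\|\le\sqrt{2\rho G_r}$. Convexity then gives

$$G_r\le\big(\|\nabla f^*\|+\sqrt{2\rho M}\big)\|x^r-\bar x^r\|.\tag{14}$$

Let $S=\{i\mid u_i^\top\nabla f^*=0\}$. If $S$ is non-empty, it is flat, and $\mu_S(x)\le\rho\|x-\bar x\|$. Choose $\eta>0$ with $|u_i^\top\nabla f^*|\ge\eta$ for all $i\notin S$. We claim that

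$$P_r\le C_4\|x^r-\bar x^r\|,\qquad\forall r.\tag{15}$$

If $G_r>\eta^2/(8\rho)$, then $\sqrt{G_r}\le\sqrt{8\rho}\,G_r/\eta$, and (15) follows from (13) and (14).

Otherwise, $|\partial_if|\ge\eta/2$ for all $i\notin S$ from iteration $r$ on. Every window starting at $r$ then has $\ell_S^{\rm out}\le2cG_r/\eta$ by Lemma A.3, and $D_S\le G_r$. Lemma 6.1 gives $\sqrt{D_S}\le C_1(\rho\|x^r-\bar x^r\|+\ell_S^{\rm out})$, which is trivial for empty $S$. Now (15) follows from Lemma 6.2 and (14).

*The distance is bounded by the length of one epoch.* Consider an epoch of length $\ell$ that starts at $x$, and let $z=[x-\nabla f(x)]^+_{\mathcal X}-x$. Theorem 4.6 of Wang and Lin (2014) states that, under Assumption 2.2, there is a constant $C_5$ such that $\|x-\bar x\|\le C_5\|z\|$ for all feasible $x$ with gap at most $M$. It remains to bound $\|z\|$, and we may assume $z\ne0$.

Decompose $z=\sum_it_iu_i$ conformally, and choose $i$ with $t_iu_i^\top z\ge\|z\|^2/m$. Put $t=|t_i|$ and $v=\operatorname{sign}(t_i)u_i$. Since $x+z-tv$ is feasible, the projection inequality gives $(\nabla f(x)+z)^\top v\le0$. Therefore

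$$t\ge\frac{\|z\|}m,\qquad-v^\top\nabla f(x)\ge v^\top z\ge\frac{\|z\|}{m\nu}.$$

Let $x'$ be the iterate just after a full step along $u_i$ in this epoch, so $\|x'-x\|\le\ell$. There are two cases.

- If $v$ is a feasible direction at $x'$, Lemma A.1 gives $-v^\top\nabla f(x')\le L\ell$. Hence $\|z\|\le m\nu(L+\rho)\ell$.
- Otherwise some row has $A_jx'=d_j$ and $A_jv>0$. Since $x+tv$ is feasible, $tA_jv\le A_j(x'-x)\le\|A_j\|\ell$. Hence $\|z\|\le m\|A_j\|\ell/|A_ju_i|$.

There are finitely many pairs $(i,j)$, so

$$\|x^{r_k}-\bar x^{r_k}\|\le C_6\,(P_{r_k}-P_{r_{k+1}}).\tag{16}$$

Take $C_4C_6>1$. By (15) and (16), $P_{r_{k+1}}\le\hat qP_{r_k}$ with $\hat q=1-1/(C_4C_6)$. Also $P_0\le C_4\|x^0-\bar x^0\|$. Finally, (14) and (16) bound $G_{r_k}$ by a constant times $P_{r_k}$. This gives the stated rate and the optimality of the limit. ■

## 7. Discussions and Conclusions

Global linear convergence of feasible descent methods needs no bound on the time between two updates of a block. On product sets, the linear term and the starting point affect the contraction only through a bounded number of exceptional epochs. With coupled constraints, linear convergence persists in every order for steps along conformal directions.

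Our bounds count epochs. No bound on the number of single steps is possible when $m\ge2$, since an arbitrary order can repeat a useless update for as long as it likes. Three questions remain open. The bases of the exponentials in Theorems 2.6 and 2.7 do not match. The constants in Theorem 2.9 come from an induction that we have not tried to optimize. Finally, with coupled constraints we have treated only one-dimensional steps, which leaves decomposition methods with larger working sets.

## Appendix A. Properties of Descent Steps

**Lemma A.1** *If (3) holds, then $\nabla f(x^{r+1})+N_{\mathcal Y}(x^{r+1})$ contains a vector of norm at most $L\|x^{r+1}-x^r\|$.*

**Proof** By the projection theorem, $(x^r-x^{r+1}+e^r)/\omega_r-\nabla f(x^r)$ lies in $N_{\mathcal Y}(x^{r+1})$. Add $\nabla f(x^{r+1})$ and apply the triangle inequality. ■

**Lemma A.2** *For all $x$ and $z$,*

$$\|\nabla f(x)-\nabla f(z)\|^2\le2\rho\big(f(x)-f(z)-\nabla f(z)^\top(x-z)\big).$$

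*If $z$ minimizes $f$ on a convex set containing $x$, the right-hand side is at most $2\rho(f(x)-f(z))$.*

**Proof** The first inequality is in Nesterov (2004, Theorem 2.1.5). The second follows from $\nabla f(z)^\top(x-z)\ge0$. ■

**Lemma A.3** *If $x^{r+1}=x^r+su$ with $\|u\|=1$ satisfies (4), then*

$$\gamma s^2\le|s|\,|u^\top\nabla f(x^r)|\le cD_r.$$

**Proof** Convexity, Lipschitz continuity of the gradient and (4) give

$$\gamma s^2\le D_r\le-s\,u^\top\nabla f(x^r)\le D_r+\tfrac\rho2s^2\le cD_r.\qquad■$$
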